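\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\rb}{r_{\rm blind}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{What Replaces the CutWidth When Epidemics Are Cured Blindly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An SI epidemic spreads on a known graph, and a controller with a bounded total curing rate must eliminate it. With complete information, the relevant graph quantity is the {\sc CutWidth}. Hoffmann and Caramanis showed that on the binary tree a blind controller needs much more, and asked for matching bounds in terms of general topological quantities. We answer this question for blind curing. We introduce a static, deterministic parameter $\Phi$, the {\sc LockWidth}. On every graph with $n\ge16$ nodes and degrees at most $\Delta$, the least blind budget $r$ that achieves linear expected curing time satisfies
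\[
\sqrt{\log r}=\sqrt{\log\Phi}\pm\OO\big(\log\log n+\sqrt{\log\Delta}\big).
\]
Hence $r=\Phi^{1+o(1)}$ whenever $\log\Phi$ grows faster than $\log\Delta+(\log\log n)^2$. In that regime, lowering the budget to $\Phi^{1-\gamma}$, for fixed $\gamma\in(0,1)$, forces expected time $\exp(\Phi^{\gamma/5-o(1)})$. The parameter accounts for a mechanism that a protected buffer does not use: regions too large to protect can be cured again and again, and then work as airlocks. The lower bound extracts such a structure from an arbitrary time-varying strategy, using a decomposition lemma for temporal graphs.
\end{abstract}

\section{Introduction}

A controller facing an epidemic on a network can treat only a few nodes at a time, and a cured node can be infected again by its neighbors. The basic question is how large the curing budget must be for the epidemic to die out quickly, and how this depends on the network.

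When the state of every node is visible, Drakopoulos, Ozdaglar and Tsitsiklis \cite{DOT14,DOT17} related the answer to the {\sc CutWidth} $W$. The controller cures the nodes in an order that keeps few edges between the infected and the susceptible set, and repairs each new infection as it appears.

Hoffmann and Caramanis \cite{HC} observed that this repair depends on seeing the infection. The complete binary tree has $W=\OO(\log n)$. They showed that a controller with no observations cannot cure it in polynomial time with any budget polynomial in $W$, while a budget $\OO(n^c)$ suffices for every fixed $c>0$. They left open the problem of closing the gap between such bounds in terms of topological quantities of a general graph. In other words, what takes the place of the {\sc CutWidth}?

We identify this quantity for the blind setting, and call it the {\sc LockWidth}. It is the cost of splitting any subgraph by a \emph{firewall}, which is an assignment of weights to nodes under which every walk from one side to the other has high resistance. The definition involves neither time nor probability. We prove that on each individual graph it determines the blind budget up to a power $1+\epsilon$ and a factor $(\Delta(\log n)^{\log\log n})^{\OO(1/\epsilon)}$, where $\Delta$ bounds the degrees.

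The parameter combines two ways of stopping an unseen infection. A node treated at a high rate $x$ is a \emph{gate}: it divides the flow of infection by about $x$. A region too large to protect can be cured once every $1/y$ time units, at an average cost of about $y$ per node. Such a region is a \emph{lock}. An infection that enters it has $1/y$ time units to try the next gate, so the lock multiplies the flow by $1/y$. In exchange, the gates on its two sides work in series. Locks cannot be left out. We give trees whose blind budget is $\exp(\Theta(\log^{1/4}n))$, although every firewall made of gates alone costs $\exp(\Omega(\log^{1/2}n))$.

\subsection{Related Work and Background}

The {\sc CutWidth} is the minimum, over orderings of the nodes, of the largest number of edges between a prefix and its complement. With complete information, a budget $r\ge\max\{4W,16\Delta\log_2n\}$ gives expected curing time $\OO(n/r)$ \cite{DOT14}. For bounded degrees and $W$ linear in $n$, a small multiple of $W$ gives exponential time \cite{DOT17}. Priority orders are studied in \cite{SKV}, efficiently computable policies in \cite{Yi}, and curing rates that are constant in time in \cite{BCGS}.

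The closest work is \cite{HC}, from which we take the model and the question. Its upper bound moves a protected buffer through the binary tree, and this buffer is a firewall made of gates. Its lower bound follows one type of escape, through the root toward a poorly protected subtree. On a general graph there is no such route to follow, and our lower bound has a different structure. We use no theorem of \cite{HC}.

In classical graph searching, allowing recontamination does not help \cite{LaPaugh}. It does help against an invisible intruder of bounded speed \cite{BL}. These games are deterministic, and their guards do not leak. That a weakly treated region amplifies a rare leak is familiar from the contact process in inhomogeneous environments \cite{Klein,HIV,MS}, and our induction over scales is in the spirit of that literature. There the environment is fixed, whereas here an arbitrary strategy changes it over time. Our decomposition lemma adapts recursive cutting into well-connected parts \cite{KVV} to temporal graphs \cite{KKK}. Taking the worst balanced separation over all subgraphs is also standard; see \cite{BST}.

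\section{Model and main contributions}

Throughout, $G=(V,E)$ has $n\ge16$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. Logarithms are natural unless marked otherwise, and
\[
L=\lceil\log n\rceil,\qquad \beta=\Delta\,(\log n)^{\log\log n}.
\]

\subsection{The SI + curing model}

We use the continuous-time model of \cite{DOT14}, which is the limit of vanishing time step in \cite{HC}. Initially all nodes are infected. An infected node infects each neighbor at rate $1$, and node $v$ is cured at rate $\rho_v(t)\ge0$. A \textbf{blind strategy} with \textbf{budget} $r$ is a choice of measurable rates with $\sum_v\rho_v(t)\le r$ for all $t$. The rates may be random, but are chosen independently of the epidemic. The \textbf{curing time} is the first time at which no node is infected.

We work with the graphical representation \cite{Liggett}. Each directed edge carries a rate-$1$ Poisson process of \textbf{arrows}. Each node $v$ carries a Poisson process of \textbf{marks} with intensity $\rho_v(t)$. An \textbf{infection path} moves forward in time, changes node only along arrows, and never meets a mark. A node is infected at time $t$ exactly when an infection path from time $0$ ends there at time $t$. For a blind strategy, the marks are independent of the arrows.

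We use two standard facts about Poisson processes \cite{LP}. Increasing events are positively correlated (Harris--FKG). For rate-$1$ processes, the expected number of tuples of distinct points lying in a given set is the volume of that set (Mecke).

\subsection{Firewalls and the LockWidth}

A \textbf{profile} assigns a weight $x_v\ge0$ to each node. A walk is a sequence of nodes in which consecutive nodes are adjacent. It may repeat nodes.

\begin{definition}
Choose a contiguous part of a walk $P$, and cut it into consecutive nonempty blocks $S_1,\dots,S_q$. The \textbf{resistance} $R_x(P)$ is the largest value of
\[
\prod_{i=1}^q\ \min_{v\in S_i}x_v
\]
over all such choices. The empty choice is allowed, so $R_x(P)\ge1$, even if $P$ is empty.
\end{definition}

A node of weight at least $1$ is a \textbf{gate}. A block with minimum below $1$ is a \textbf{lock}.

\begin{definition}
A \textbf{$k$-firewall} of a graph $H$ with $m$ nodes is a profile $x$ with $\sum_vx_v\le k$, together with two sets $A,B$ of at least $m/3$ nodes each, such that every walk $P$ in $H$ from $A$ to $B$ has $R_x(P)\ge m/k$. The {\sc LockWidth} $\Phi=\Phi(G)$ is the least integer $k\ge1$ such that every induced subgraph of $G$ has a $k$-firewall.
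\end{definition}

The threshold $m/k$ is the time needed to treat each node once with budget $k$. If $m\le k$, the zero profile is a $k$-firewall, so $\Phi\le n$. A $k$-firewall is also a $k'$-firewall for $k'\ge k$.

Resistance does not change when the walk is reversed. It does not decrease when the weights grow or the walk is extended. Raising all weights to a power $a>0$ raises it to the power $a$. Finally, suppose that $x\ge y$ on $P$, and that $P_1,\dots,P_q$ are successive, possibly empty, parts of $P$ with at least one node between each part and the next. Then
\begin{equation}\label{eq:series}
R_x(P)\ge y^{q-1}\prod_{i=1}^qR_x(P_i).
\end{equation}
To see this, take the best blocks in each $P_i$, and make each of the $q-1$ gaps one more block.

\subsection{Main contributions}

In both theorems, $C$ is an absolute constant and $\epsilon\in(0,1]$ is arbitrary.

\begin{theorem}[Impossibility]\label{th:lower}
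If a blind strategy with budget $r\ge1$ cures $G$ in expected time at most $T$, where $T\ge1$, then
\[
\Phi\le r^{1+\epsilon}\,\log^5(nT)\,(\log n)^{C(\log\log n)/\epsilon}.
\]
\end{theorem}

\begin{theorem}[A matching policy]\label{th:upper}
There is a deterministic blind strategy with budget $\Phi^{1+\epsilon}\beta^{C/\epsilon}$ that cures $G$ in expected time at most $n/\Phi$.
\end{theorem}

Let $\rb$ be the infimum of the budgets $r\ge1$ for which some blind strategy has expected curing time at most $n$.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] For every $G$,
\[
\big|\sqrt{\log\rb}-\sqrt{\log\Phi}\big|=\OO\big(\log\log n+\sqrt{\log\Delta}\big).
\]
The same holds if the deadline $n$ is replaced by any deadline between $n$ and $n^{\log n}$.
\item[(b)] Along any sequence of graphs with $\log\beta=o(\log\Phi)$, we have $\rb=\Phi^{1+o(1)}$. Moreover, for fixed $\gamma\in(0,1)$, every blind strategy with budget $\Phi^{1-\gamma}$ has expected curing time at least $\exp(\Phi^{\gamma/5-o(1)})$.
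\item[(c)] Whatever the degrees, each of $\rb$ and $\Phi$ is at most a fixed power of the other, times $(\log n)^{\OO(\log\log n)}$.
\end{enumerate}
\end{corollary}

\begin{proposition}\label{prop:comb}
For every fixed $a\in(0,1/2)$ there are arbitrarily large trees with degrees at most $3$, {\sc CutWidth} $\OO(\log n)$, and $\rb=\exp(\Theta(\log^an))$. For $a=1/4$, any $k$-firewall of these trees with all weights in $\{0\}\cup[1,\infty)$ has $k=\exp(\Omega(\sqrt{\log n}))$.
\end{proposition}

The corollary and the proposition are proved in Appendix \ref{sec:app}.

{\bf Interpreting the result.} Up to the stated error, blind curing is a problem about separators. No way of varying the rates in time does better than bisecting the graph recursively behind firewalls. Patience does not help either: a blind strategy that works in quasi-polynomial time can be replaced by one that works in linear time, with the same budget up to that error.

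For bounded degrees, $\Phi$ lies between $\Omega(W/\log n)$ and $(W+1)e^{\OO(\sqrt{\log n})}$ (Proposition \ref{prop:compare}). The result therefore says most about graphs of small {\sc CutWidth}, such as bounded-degree trees, where the cost of blindness can dwarf $W$. It does not resolve polylogarithmic factors in the budget. Theorem \ref{th:upper} applies under any observation model, since observations can be ignored, but Theorem \ref{th:lower} concerns blind strategies only.

{\bf Proof idea.} Both theorems rest on reading $1/R_x(P)$ as the rate at which infection crosses the walk $P$. Given a profile, we build a strategy under which crossings are at most about this frequent. Given a strategy, we build a profile for which they are at least about this frequent.

\section{Proof sketch}

\subsection{The lower bound}

The difficulty is that a strategy need not keep anything in place. It can move a barrier ahead of the infection, or open and close passages in a favorable order. Averaging its rates over time loses these effects. We fix the marks, which blindness allows, and use only the randomness of the arrows.

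\begin{description}
\item[Step 1 (Section \ref{sec:temporal}):] Cut a time window into steps, and join two nodes in a step if each almost surely transmits to the other. After setting aside few nodes, we split this changing graph into classes. Different classes are separated in one of a few sampled steps. Within a class, infection travels between any two nodes with a fixed delay, from almost every starting step.
\item[Step 2 (Section \ref{sec:static}):] Build a profile recursively on the nodes set aside, in the sampled steps only. A walk of low resistance then has few weak links, and between them it stays in one class. The fixed delays give many independent attempts to follow it.
\item[Step 3 (Section \ref{sec:top}):] In some period the infected set falls below half of a given subgraph. In that period two large sets do not reliably transmit to each other, so the profile of Step 2 yields a firewall.
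\end{description}

\subsection{The upper bound}

We bisect recursively, and keep each firewall running while its two sides are cured. Gates receive constant rates. Locks are cured periodically by the same policy at a smaller scale.

In both proofs each scale is roughly the $(1+\epsilon)$-th power of the previous one. There are thus $\OO((\log\log n)/\epsilon)$ scales, and each costs a polylogarithmic factor.

\section{Proof for the lower bound}

Since $\Phi\le n$, we may assume that $n$ exceeds a large absolute constant. We use the following fact twice. Given at most $n^2$ subsets of an $M$-element set, each of size at least $\theta M$, some $\OO(L/\theta)$ elements meet all of them. A uniform random sample proves it.

\subsection{A changing graph splits into parts that carry a steady stream}\label{sec:temporal}

Let $Z$ be a set of at most $n$ nodes. For each \textbf{step} $s\in\{0,\dots,M-1\}$, let $G_s$ be an undirected graph on $Z$ and let $C_s\subseteq Z$. A \textbf{journey} from $(a,s)$ to $(b,t)$, where $0\le s\le t\le M$, is a sequence $a=z_s,\dots,z_t=b$ such that, for $s\le i<t$, the nodes $z_i$ and $z_{i+1}$ lie outside $C_i$ and are equal or adjacent in $G_i$. For $K\subseteq Z$, put
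\[
w(K)=\frac1M\Big(|K|+\sum_s|C_s\cap K|\Big).
\]

\begin{lemma}\label{lem:temporal}
For every $\eta\in(0,1)$ there are a set $\mathcal S$ of $\OO(L^2/\eta)$ steps, a set $D\subseteq Z$ of size $\OO(L^2/\eta^3)\,w(Z)$, and a partition of $Z\setminus D$ into classes, with the following properties.
\begin{enumerate}
\item[(i)] Any two nodes in different classes are nonadjacent in $G_s$ for some $s\in\mathcal S$.
\item[(ii)] Each class has an integer \textbf{delay} $d$ with $1\le d\le\eta M$. For any $a,b$ in the class, there is a journey from $(a,s)$ to $(b,s+d)$ for all but at most $\eta M$ steps $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in rounds and maintain disjoint \emph{open} sets, starting with $Z$. A round divides each open set $K$ into a part that joins $D$, at most one class satisfying (ii), and new open sets of size at most $0.9|K|$. Any two nodes that stay out of $D$ and go to different parts will be nonadjacent in a step added to $\mathcal S$. There are $\OO(L)$ rounds. So it suffices that a round adds $\OO(L/\eta)$ steps to $\mathcal S$ in total, and $\OO(L/\eta^3)w(K)$ nodes of each $K$ to $D$.

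Let $\theta=\eta/500$, $g=\lceil\log_2n\rceil+1$ and $\nu=4g/\theta$. Fix a nonempty open set $K$, and write $w=w(K)$ and $c_s=|C_s\cap K|$. Call a step $s$ \emph{separable} if deleting at most $\nu w$ nodes splits $K$ into two sets, each of size at most $0.9|K|$, with no edge of $G_s$ between them.

\smallskip\emph{Case 1: $|K|\le\nu w$.} Put all of $K$ in $D$.

\smallskip\emph{Case 2: $|K|>\nu w$, and more than $\theta M$ steps are separable.} We require the steps added in this round to include a separable one, and use its split.

\smallskip\emph{Case 3: $|K|>\nu w$, and at most $\theta M$ steps are separable.} For $S\subseteq K$, let $F_s(S)$ be the set of nodes of $K\setminus C_s$ that are equal or adjacent in $G_s$ to a node of $S\setminus C_s$. This map preserves unions. Since $G_s$ is undirected, it describes one step of the journeys inside $K$ both forward and backward in time. Let
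\[
\partial_sS=(C_s\cap K)\cup(F_s(S)\setminus S).
\]
After $\partial_sS$ is deleted, $S$ and $F_s(S)$ coincide, and no edge of $G_s$ joins them to the rest of $K$. Also,
\begin{equation}\label{eq:growth}
|F_s(S)|\ \ge\ |S|+|\partial_sS|-2c_s\ \ge\ |S|-c_s.
\end{equation}
If $s$ is not separable and $0.1|K|\le|S|\le0.9|K|$, then $|\partial_sS|>\nu w$.

Let $h=\lceil|K|/(\nu w)\rceil$ and $\ell=2gh$. Then
\[
\frac{\theta|K|}{2w}\le\ell\le\frac{\theta|K|}{w}\le\theta M.
\]
Call a multiple $t\ge2\ell$ of $\ell$ \emph{good} if $t+2\ell\le M$, and the steps in $[t-2\ell,t+2\ell)$ have $\sum c_s\le|K|/100$ and include at most $\ell/2$ separable ones. Every step lies in $[t-2\ell,t-\ell)$ for exactly one multiple $t$. Since $\sum_sc_s\le Mw$, the number of steps whose $t$ is not good is at most
\begin{equation}\label{eq:bad}
4\ell+\ell\cdot\frac{4Mw}{|K|/100}+\ell\cdot\frac{4\theta M}{\ell/2}\le412\,\theta M.
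\end{equation}

\emph{A good time has a hub.} Fix a good $t$. Cut $[t,t+\ell)$ into $g$ consecutive runs, each with at least $h$ steps that are not separable. A run maps every set of size at least $|K|/3$ to a set of size at least $0.89|K|$. Indeed, by \eqref{eq:growth} the size never falls more than $|K|/100$ below an earlier value. If it never exceeded $0.9|K|$, it would grow by at least $h\nu w-|K|/50\ge0.98|K|$, which is impossible.

Start at time $t$ from any source set of size at least $|K|/3$. After each of the first $g-1$ runs, split the source set as evenly as possible, and keep the half with the larger current image. That image has size at least $|K|/3$, so the next run expands it again. At the end the source is a single node. Its journeys from time $t$ reach at least $0.88|K|$ nodes at every time in $[t+\ell,t+2\ell]$. Since the initial set was arbitrary, fewer than $|K|/3$ nodes lack this property.

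The same argument applies backward in time. Some node $z_t$, the \emph{hub}, therefore has both properties. Let $X_s$ be the set of $z$ with a journey inside $K$ from $(z_t,t)$ to $(z,s)$. Let $Y_s$ be the set of $z$ with a journey inside $K$ from $(z,s)$ to $(z_t,t)$.

To each step $s\in[t+\ell,t+2\ell)$ we attach the set $X_s$ and the \emph{forward cut} $\partial_sX_s$. To each step $s\in[t-2\ell,t-\ell)$ we attach the set $Y_s=F_s(Y_{s+1})$ and the \emph{backward cut} $\partial_sY_{s+1}$. Each attached set has size at least $0.88|K|$, and its cut separates it from the rest of $K$ in $G_s$. Summing \eqref{eq:growth} shows that the $\ell$ forward cuts have total size at most $2|K|$, and so do the $\ell$ backward cuts. Call a cut \emph{thin} if its size is at most $2|K|/(\theta\ell)$, which is at most $4w/\theta^2$. Over all good $t$, each step has at most one cut of each kind, and at most $\theta M$ cuts of each kind are not thin.

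\emph{Splitting $K$.} For $z\in K$, consider the steps $s$ that have a thin forward cut and $z\notin X_s$. If there are more than $\theta M$, we require the steps added in this round to include one. We make the same requirement for backward cuts and $Y_s$.

Put in $D$ every thin cut attached to a step added in this round. Group the remaining nodes of $K$ according to which of the corresponding sets $X_s$ and $Y_s$ contain them. Different groups are separated in an added step. A group that lies outside one of these sets has size at most $0.12|K|$, and becomes open. The group that lies in all of them becomes a class, with delay $d=3\ell\le\eta M$.

Let $a,b$ be in this class. By \eqref{eq:bad} and our requirements, all but $416\,\theta M\le\eta M$ steps $s$ satisfy the following: $s\in[t-2\ell,t-\ell)$ for a good $t$; the backward cut at $s$ and the forward cut at $s+d$ are thin; $a\in Y_s$; and $b\in X_{s+d}$. For such $s$ there is a journey from $(a,s)$ through $(z_t,t)$ to $(b,s+d)$. This proves (ii).

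\smallskip
Over all open sets we have made at most $3n$ requirements, each to meet a set of more than $\theta M$ steps. One set of $\OO(L/\theta)$ steps meets them all. Each $K$ then contributes $\OO(L/\theta^3)w(K)$ nodes to $D$.
\end{proof}

Taking $a=b$ in (ii) shows that a node of $Z\setminus D$ lies in $C_s$ for at most $\eta M$ steps.

\subsection{Low resistance forces transmission}\label{sec:static}

In this subsection $H$ is an induced subgraph of $G$, the marks are fixed, and probabilities refer to the arrows. A \textbf{window} is a half-open time interval with integer endpoints.

\begin{definition}
A node $u$ \textbf{transmits} to $v$ in a window $I$ if there is a walk in $H$ from $u$ to $v$ whose edges carry arrows at increasing times in $I$, and no interior node has a mark between its incoming and its outgoing arrow. Every node transmits to itself. We write $p_I(u,v)$ for the probability of this event.
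\end{definition}

The event is increasing and depends only on the arrows in $I$. Transmissions in successive windows can be chained, provided that each junction node has no mark from the window in which it is reached through the window in which it is left.

Let $\lambda=L^{10}$, and let $Q$ be a power of two between $4\log_2n$ and $8\log_2n$. Start from any power of two $\tau$ with $1\le\tau\le n$. As long as $\tau^{1/(1+\epsilon)}\ge Q^4$, replace $\tau$ by the largest power of two that is at most $\tau^{1/(1+\epsilon)}/Q^4$. Name the numbers obtained $\tau_J>\dots>\tau_0$. Then
\begin{equation}\label{eq:scales}
J\le1+\frac{2\log\log n}{\epsilon},\qquad 1\le\tau_0<Q^8,\qquad Q^4\tau_{j-1}\le\tau_j\le4Q^8\tau_{j-1}^{1+\epsilon}.
\end{equation}
Put $\sigma_j=\tau_j/\lambda^{j+1}$.

\begin{proposition}\label{prop:static}
Let $\kappa\ge1$ and $0\le j\le J$. Let $I$ be a window of length $\tau_j$ with at most $\kappa$ marks in each of its unit windows. Let $Z\subseteq V(H)$ have $|Z|\le\lambda^{J-j}\kappa\tau_j$. There is a profile $x$ with
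\[
\sum_vx_v^{1+\epsilon}\le\lambda^{3J+4+j}\kappa^{1+\epsilon}
\]
such that, for every walk $u,P,v$ in $H$ whose interior $P$ lies in $Z$ and has $R_x(P)\le n$,
\begin{equation}\label{eq:transmit}
p_I(u,v)\ge\min\Big\{\frac12,\ \frac{\sigma_j}{R_x(P)}\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $j$.

\smallskip\emph{The smallest scale.} Let $\mu_z$ be the number of marks at $z$ in the first unit window of $I$. Put $x_z=\lambda(1+\mu_z)$ on $Z$, and $x_z=0$ elsewhere. Then $\sum x_z\le\lambda(|Z|+\kappa)\le\lambda^{J+2}\kappa$, which gives the cost bound.

We may assume $u\ne v$. Erase loops to get a path $u,z_1,\dots,z_q,v$. All weights on $P$ are at least $\lambda$, so $\prod_ix_{z_i}\le R_x(P)\le n$ and $q\le L$. With probability $e^{-(q+1)}$, each directed edge of the path has exactly one arrow in the first unit window, which we identify with $[0,1)$. The arrow times $t_0,\dots,t_q$ are then independent and uniform.

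Let $\delta_i=1/(4L(1+\mu_{z_i}))$, and fix gaps $t_i-t_{i-1}\in(0,\delta_i)$. They sum to at most $1/4$. The values of $t_0\in[0,3/4)$ for which some $z_i$ has a mark in $[t_{i-1},t_i]$ have measure at most $\sum_i\mu_{z_i}\delta_i\le1/4$. Integrating over the gaps,
\[
p_I(u,v)\ge\frac{e^{-(q+1)}}2\prod_i\delta_i\ge\frac1{2e\,R_x(P)}\ge\frac{\sigma_0}{R_x(P)}.
\]

\smallskip\emph{The profile at scale $j\ge1$.} Cut $I$ into $M=\tau_j/(Q\tau_{j-1})$ steps $I_0,\dots,I_{M-1}$, each made of $Q$ subwindows of length $\tau_{j-1}$. Note that $Q^3\le M\le n$. Let $C_s$ be the set of nodes of $Z$ with a mark in $I_s$. Join $a,b\in Z$ in $G_s$ if both $p_{I_s}(a,b)$ and $p_{I_s}(b,a)$ are at least $1-2^{-Q}$.

Apply Lemma \ref{lem:temporal} with $\eta=1/(40L)$. Since $w(Z)\le2Q\lambda^{J-j}\kappa\tau_{j-1}$, we get
\[
|D|\le\OO(L^5)\,w(Z)\le\lambda^{J-j+1}\kappa\tau_{j-1}.
\]
Enlarge $\mathcal S$ so that, for each ordered pair $(a,b)$ of nodes of $H$, it contains one of the $\lceil\eta M\rceil$ steps with the smallest $p_{I_s}(a,b)$. We still have $|\mathcal S|=\OO(L^3)$. Any lower bound on $p_{I_s}(a,b)$ that holds for all $s\in\mathcal S$ now holds for all but $\eta M$ steps.

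Apply the induction hypothesis to $D$ in each subwindow of each step in $\mathcal S$. Let $x$ be the pointwise maximum of these $Q|\mathcal S|$ profiles and of the profile equal to $1/\sigma_{j-1}$ on $Z$. By \eqref{eq:scales}, $|Z|\sigma_{j-1}^{-(1+\epsilon)}\le\lambda^{3J+1}\kappa$. Since $Q|\mathcal S|+1\le\lambda$, the cost bound follows.

\smallskip\emph{A walk of low resistance has few weak links.} Fix $u,P,v$ as in the statement. Its \emph{stations} are $u$, the successive visits of $P$ to $Z\setminus D$, and $v$. Consecutive stations $a,b$ are joined by a \emph{link}, whose interior $P'$ lies in $D$. Give this link the \emph{value} $\min\{1/2,\sigma_{j-1}/R_x(P')\}$, and call it \emph{weak} if its value is below $1/2$.

Apply the induction hypothesis to the link and to its reverse. In every subwindow of every step in $\mathcal S$, transmission between $a$ and $b$ in each direction has probability at least the value. So if the link is not weak and $a,b\in Z\setminus D$, then $a$ and $b$ are equal or adjacent in $G_s$ for every $s\in\mathcal S$. By (i), they lie in the same class.

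Suppose there are $q'\ge1$ weak links, with interiors $P_1,\dots,P_{q'}$. By \eqref{eq:series},
\[
R_x(P)\ge\sigma_{j-1}^{-(q'-1)}\prod_iR_x(P_i).
\]
The right side is at least $2^{q'-1}$, so $q'\le1+\log_2n$. The same inequality says that the values of the weak links have product at least $\sigma_{j-1}/R_x(P)$.

Call the first link, the last link and all weak links \emph{special}. List them in order as $(a_i,b_i)$, $i=1,\dots,q$, with values $\phi_i$. Whether or not there are weak links,
\begin{equation}\label{eq:phi}
q\le3L,\qquad \phi:=\prod_{i=1}^q\phi_i\ge\frac14\min\Big\{1,\frac{\sigma_{j-1}}{R_x(P)}\Big\}.
\end{equation}
For $i<q$, the stations $b_i$ and $a_{i+1}$ lie in one class. Let $d_i$ be its delay.

\smallskip\emph{There are many independent attempts.} Put $o_1=0$ and $o_{i+1}=o_i+1+d_i$. An attempt that starts in step $s$ tries the $i$-th special link in step $s+o_i$. Call $s$ \emph{valid} if $s+o_q<M$ and:
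\begin{itemize}
\item $p_{I_{s+o_i}}(a_i,b_i)\ge\phi_i$ for all $i\le q$;
\item $b_i\notin C_{s+o_i}$ and $a_{i+1}\notin C_{s+o_{i+1}}$ for all $i<q$;
\item there is a journey from $(b_i,s+o_i+1)$ to $(a_{i+1},s+o_{i+1})$ for all $i<q$.
\end{itemize}
We have $o_q\le2q\eta M$, and each of the other at most $4q$ conditions excludes at most $\eta M$ starts. Since $6q\eta\le1/2$, at least $M/2$ starts are valid. A set $\{s+o_1,\dots,s+o_q\}$ meets at most $q^2$ sets of this form, including itself. We can therefore choose $N\ge M/(18L^2)$ valid starts for which these sets are disjoint.

An attempt \emph{succeeds} if $a_i$ transmits to $b_i$ in step $s+o_i$ for every $i$. The chosen attempts succeed independently, each with probability at least $\phi$. Let $\mathcal E$ be the event that, for every $s$, the ends of every edge of $G_s$ transmit to each other in $I_s$. Its probability is at least $1-n^32^{-Q}\ge1-1/n$. If $\mathcal E$ holds and a valid attempt succeeds, then chaining gives a transmission from $u$ to $v$. Both events are increasing, so
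\[
p_I(u,v)\ge\Big(1-\frac1n\Big)\big(1-e^{-N\phi}\big)\ge\frac12\min\{1,N\phi\}.
\]
Finally, $M\ge Q^3\ge72L^2$ and $M\sigma_{j-1}=\lambda\sigma_j/Q\ge144L^2\sigma_j$. With \eqref{eq:phi}, this gives $N\phi\ge\min\{1,2\sigma_j/R_x(P)\}$, which proves \eqref{eq:transmit}.
\end{proof}

\subsection{A successful strategy contains a firewall}\label{sec:top}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $Q_*=\lceil10\log(nT)\rceil$, $\kappa_0=\lceil6r\rceil+Q_*$ and $\kappa=12\kappa_0Q_*$. Given the rates, the number of marks in a unit window is Poisson with mean at most $r$. It exceeds $\kappa_0$ with probability at most $(er/\kappa_0)^{\kappa_0}\le(nT)^{-6}$. By Markov's inequality, the graph is cured by time $4T$ with probability at least $3/4$.

We can thus fix a realization of the marks with two properties. Every unit window starting before $4T+n$ has at most $\kappa_0$ marks, and the conditional probability of curing by time $4T$ is at least $1/2$. The strategy is blind, so this conditioning does not change the law of the arrows.

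Let $H$ be an induced subgraph with $m$ nodes. If $m\le\kappa$, it has a $\kappa$-firewall. Otherwise, let $\tau_J$ be the largest power of two that is at most $2m/\kappa$, so that $m\le\kappa\tau_J$. Cut time into \emph{epochs} of $Q_*$ windows of length $\tau_J$, and consider the epochs that start before $4T$. Each has length at most $n$ and at most $m/6$ marks.

Call a pair $(u,v)$ \emph{reliable} in an epoch if $p_I(u,v)\ge1/2$ for each of its $Q_*$ windows $I$. With probability at least $1-5Tn^22^{-Q_*}>1/2$, every reliable pair transmits in its epoch. Fix an outcome in which this happens and the graph is cured by time $4T$.

Consider the nodes infected through paths inside $H$. There is an epoch at whose start they form a set $\xi$ with $|\xi|\ge m/2$, and at whose end a set $\xi'$ with $|\xi'|<m/2$. Let $A$ and $B$ consist of the nodes of $\xi$ and of $V(H)\setminus\xi'$, respectively, that have no mark in this epoch. Both sets have at least $m/3$ nodes. No pair $(u,v)\in A\times B$ is reliable, because a transmission from $u$ to $v$ would put $v$ in $\xi'$.

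Apply Proposition \ref{prop:static} with $j=J$ and $Z=V(H)$ to each window of the epoch, and let $x$ be the maximum of the $Q_*$ profiles. If a walk from $A$ to $B$ had resistance at most $\sigma_J$, which is less than $n$, then \eqref{eq:transmit} would make its endpoints reliable. Every such walk therefore has resistance at least $\sigma_J\ge m/(\kappa\lambda^{J+1})$. Resistances are at least $1$, so they do not decrease when we pass to the profile $x^{1+\epsilon}$. That profile is a $k$-firewall for
\[
k=Q_*\lambda^{4J+4}\kappa^{1+\epsilon}.
\]
Since $\kappa=\OO(r\log^2(nT))$, the bound on $J$ in \eqref{eq:scales} completes the proof.
\end{proof}

\section{A policy achieving the upper bound}

\subsection{Sweeps and scales}

A \textbf{schedule} is a deterministic choice of rates on a time interval. When we run several schedules at once, we add their rates and give each its own independent marks. Additional marks can only destroy infection paths.

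\begin{definition}
A schedule \textbf{fails on $Z$} if some infection path stays in $Z$ for its whole duration. It is a \textbf{sweep} of $Z$ if this has probability at most $\delta:=2^{-L^2}$.
\end{definition}

Repeating a sweep of $V$ cures the graph in expected time at most twice its duration. We may also run any schedule $c\ge1$ times faster with $c$ times the rates. After a change of time this only lowers the infection rate to $1/c$, so a sweep remains a sweep.

In this section we put $\lambda=L^3$. Giving rate $\Delta+\lambda$ to every node of $Z$ for one time unit is a sweep of $Z$, because the expected number of infection paths that stay in $Z$ is at most $ne^{\Delta}e^{-(\Delta+\lambda)}\le\delta$. We call it the \emph{uniform sweep}. Run twice as fast, it proves Theorem \ref{th:upper} whenever $n\le\beta^{c/\epsilon}$, for any fixed $c$. We therefore assume $n>\beta^{c/\epsilon}$ for a large absolute constant $c$. In particular, $n$ is large.

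We redefine the scales. Put
\[
k=2\Phi,\qquad h=\lceil1/\epsilon\rceil,\qquad\alpha=(1+\epsilon)^2,\qquad\tau_0=\Delta^{h+1},\qquad\tau_{j+1}=\lambda\tau_j^{1+\epsilon}.
\]
If $n\le k\tau_1$, the uniform sweep again proves the theorem. Otherwise, let $J\ge2$ be least with $k\tau_J\ge n$, and lower $\tau_J$ to $n/k$. Then $J=\OO((\log\log n)/\epsilon)$, so our assumption gives $J\le L$ and $\lambda^J\le n$. Put
\[
\hat\tau_j=\lambda^j\tau_j,\qquad K=2\lambda^{J+4}k\tau_0^2\Delta,\qquad\Lambda=4\Delta JK^{1/h},
\]
\[
r_0=k\tau_1(\Delta+\lambda)+\Lambda(k\tau_0+k^\alpha)\le k^{1+4\epsilon}\beta^{\OO(1/\epsilon)}.
\]

\begin{proposition}\label{prop:sweep}
For $0\le j\le J$, every set of at most $k\tau_j$ nodes has a sweep with duration $\hat\tau_j$ and budget $\lambda^jr_0$.
\end{proposition}

For $j\le1$, use the uniform sweep followed by idle time. From now on we fix $j\ge2$ and assume the proposition for smaller indices.

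\subsection{A firewall can be operated with sweeps of smaller sets}

\begin{lemma}\label{lem:wall}
Let $H$ be an induced subgraph with $m>k\tau_{j-1}$ nodes. Its nodes can be partitioned into $A,U,B$, with $|A|,|B|\le2m/3$ and $|U|\le m/\lambda$, so that the following holds. There is a schedule with budget $J\lambda^{j-1}r_0$ such that, if it runs for time $t$, an infection path inside $H$ goes from $B$ to $A$ during that time with probability at most
\[
t\Big(\frac1{\lambda\hat\tau_j}+J\delta\Big).
\]
\end{lemma}

\begin{proof}
\emph{The partition.} Take a $\Phi$-firewall $(x,A_0,B_0)$ of $H$. It has at most $\Phi$ gates. Let $X$ be the set of nodes within distance $h$ of a gate in $H$, so that $|X|\le\Phi\tau_0$. Raise the weights on $X$ to at least $1/\tau_0$. This creates no gate, and the total weight is now at most $k$. For $i\le j-2$, let $U_i=\{v:x_v\ge1/\tau_i\}$. Then $X\subseteq U_i$ and $|U_i|\le k\tau_i$. Put $\tau=\tau_{j-2}$ and $U=U_{j-2}$, so that $|U|\le m/\lambda$.

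Call a walk \emph{easy} if its ends lie outside $U$, and its interior lies in $U$ and has resistance at most $\tau$. A concatenation of easy walks has resistance at most $\tau$. Indeed, take any choice of blocks, and suppose that $g$ of them contain a node outside $U$. Each of these has minimum below $1/\tau$. The others form at most $g+1$ runs, each within the interior of one easy walk. So the product is at most $\tau^{g+1}\tau^{-g}$.

Since $\tau<m/\Phi$, no such concatenation, including one of length zero, joins $A_0\setminus U$ to $B_0\setminus U$. Let $A$ be the set of nodes outside $U$ reached from $A_0\setminus U$ by such concatenations, and let $B=V(H)\setminus(A\cup U)$. Then $A$ misses $B_0$ and $B$ misses $A_0$, which gives the size bounds. Every walk from $B$ to $A$ contains a \emph{crossing}: a walk $b,P,a$ with $b\in B$, $a\in A$ and $P$ inside $U$. A crossing is not easy, so $R_x(P)>\tau$.

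\smallskip\emph{The schedule.} Give each $v\in X$ the constant rate $\gamma_v=\Lambda\max\{1,x_v\}^\alpha$. These rates sum to at most $r_0$. In addition, for every $i\le j-2$, repeat the sweep of $U_i$ back to back. The total is within the stated budget. With probability at least $1-Jt\delta$, none of the completed sweeps fails. In that case no infection path stays in $U_i$ for time $2\hat\tau_i$.

\smallskip\emph{The itinerary of a crossing.} Take blocks that attain $R_x(P)$. Split each block of minimum at least $1$ into single gates, merge adjacent locks, and discard a lock at either end. None of these operations lowers the product. The blocks now begin and end with a gate, and each lock lies between two gates. We refine them as follows.
\begin{itemize}
\item Add the $h$ nodes before the first gate as singleton blocks. They lie in $X$, and they belong to $P$ because $b\notin X$.
\item If a lock lies inside $X$, split it into singletons.
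\item Any other lock has more than $h$ nodes, and its last $h$ nodes lie in $X$. Split these off as singletons, and call the remainder a \emph{chamber}. If the lock had minimum $y$, label the chamber with the least $i$ such that $\tau_i\ge1/y$. Then $i\le j-2$, the chamber lies in $U_i$, and $\hat\tau_i\le\lambda^{J+1}\tau_0y^{-\alpha}$.
\end{itemize}
The \emph{itinerary} lists, in order, the singletons, the labels of the chambers, and the directed edges by which the walk enters and leaves each block. It does not record the moves within a chamber. If it has $f$ singletons and $g$ chambers, then $f\ge h(g+1)$, and its \emph{mass} satisfies
\begin{equation}\label{eq:mass}
\prod_{\text{singletons }v}\frac1{\gamma_v}\ \prod_{\text{chambers with label }i}2\hat\tau_i\ \le\ \Lambda^{-f}\,(2\lambda^{J+1}\tau_0)^g\,\tau^{-\alpha}.
\end{equation}

\smallskip\emph{The union bound.} Suppose that no sweep fails and that an infection path follows a given itinerary. Then its listed edges carry arrows at increasing times. The stay at a singleton $v$ contains no mark of the constant-rate process, and the stay in a chamber with label $i$ lasts at most $2\hat\tau_i$. The stays are disjoint in time, so their mark conditions are independent, even if a node repeats. By the Mecke formula and $\int_0^\infty e^{-\gamma_vu}\,du=1/\gamma_v$, the expected number of such arrow sequences is at most $t$ times the mass.

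To count itineraries, note that the first singleton and its entry edge can be chosen in at most $k\tau_0\Delta$ ways. The same holds for the singleton after each chamber. For each singleton there are at most $\Delta$ exit edges, and at most $J$ choices between continuing to a singleton and entering a chamber with some label. Hence there are at most $(k\tau_0\Delta)^{g+1}(\Delta J)^f$ itineraries with given $f$ and $g$. By \eqref{eq:mass} and $g+1\le f/h$, the itineraries of crossings have total mass at most
\[
\frac{\tau^{-\alpha}}{\lambda^{J+4}}\sum_{f\ge1}f\Big(\frac{K^{1/h}\Delta J}{\Lambda}\Big)^f
=\frac{\tau^{-\alpha}}{\lambda^{J+4}}\sum_{f\ge1}f\,4^{-f}\le\frac1{\lambda\hat\tau_j}.
\]
The last step uses $\tau_j\le\lambda^3\tau^\alpha$.
\end{proof}

\subsection{Combining the scales}

\begin{proof}[Proof of Proposition \ref{prop:sweep}]
Define a schedule ${\rm Clear}(S)$ recursively.
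\begin{itemize}
\item If $|S|\le k\tau_{j-1}$, run the sweep of $S$ at scale $j-1$.
\item Otherwise, apply Lemma \ref{lem:wall} to the subgraph induced by $S$. Run ${\rm Clear}(A\cup U)$ and then ${\rm Clear}(B\cup U)$, and run the schedule of the lemma throughout both.
\end{itemize}
In the second case, suppose that an infection path stays in $S$ and that neither call fails on its own set. The path must visit $B$ during the first call and $A$ during the second, so it crosses from $B$ to $A$. By induction, ${\rm Clear}(S)$ fails only if a sweep at a leaf of the recursion fails, or some firewall is crossed while it runs.

Let $|Z|\le k\tau_j$. The two children of a set $S$ have sizes between $|S|/3$ and $3|S|/4$, and these sizes sum to at most $(1+1/\lambda)|S|$. So the recursion for $Z$ has depth at most $4L$, and its leaves have total size at most $2|Z|$. Unless $Z$ is itself a leaf, each leaf has more than $k\tau_{j-1}/3$ nodes. There are thus at most $6\tau_j/\tau_{j-1}$ leaves, and ${\rm Clear}(Z)$ lasts at most $6\hat\tau_j/\lambda$.

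At most $4L$ firewalls run at once. The budget is therefore at most $(1+4LJ)\lambda^{j-1}r_0\le\lambda^jr_0$, and the running times of all firewalls sum to at most $\hat\tau_j$. Since $\hat\tau_j\le n^2$, the failure probability is at most
\[
\frac1\lambda+(J+6)\hat\tau_j\delta\le\frac12.
\]
Run ${\rm Clear}(Z)$ $L^2$ times in succession, and stay idle until time $\hat\tau_j$. A path that stays in $Z$ throughout makes every repetition fail. These failures are independent, so this has probability at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Proposition \ref{prop:sweep} gives a sweep of $V$ with duration $\lambda^Jn/k$ and budget $\lambda^Jr_0$. Run it $\lambda^J$ times faster, and repeat it. The expected curing time is at most $2n/k=n/\Phi$. The budget is $\lambda^{2J}r_0\le\Phi^{1+4\epsilon}\beta^{\OO(1/\epsilon)}$. Replacing $\epsilon$ by $\epsilon/4$ finishes the proof.
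\end{proof}

\section{Conclusion}

Up to a power $1+\epsilon$ and a factor $\beta^{\OO(1/\epsilon)}$, the budget needed to cure a graph blindly is its {\sc LockWidth}. A controller that sees the epidemic pays for the edges of a cut. A blind controller pays to make the cut hold for as long as the cure takes, and the cheapest way to do so may involve curing the same regions many times.

Three questions remain open. We do not know whether the error can be made polylogarithmic, perhaps with a parameter that also counts parallel walks. We do not know how well $\Phi$ can be approximated in polynomial time, and our policy takes the firewalls as given. Finally, the lower bound uses the independence of the marks and the arrows. A graph-by-graph description of the passage from blindness to informative tests will need a further idea.

\begin{thebibliography}{99}

\bibitem{BST} I.~Benjamini, O.~Schramm, and \'A.~Tim\'ar. On the separation profile of infinite graphs. \emph{Groups, Geometry, and Dynamics}, 6, 2012.

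\bibitem{BL} A.~Bernshteyn and E.~Lee. Searching for an intruder on graphs and their subdivisions. arXiv:2104.01739, 2021.

\bibitem{BCGS} C.~Borgs, J.~Chayes, A.~Ganesh, and A.~Saberi. How to distribute antidote to control epidemics. \emph{Random Structures and Algorithms}, 37(2):204--222, 2010.

\bibitem{DOT14} K.~Drakopoulos, A.~Ozdaglar, and J.~N. Tsitsiklis. An efficient curing policy for epidemics on graphs. arXiv:1407.2241, 2014.

\bibitem{DOT17} K.~Drakopoulos, A.~Ozdaglar, and J.~N. Tsitsiklis. When is a network epidemic hard to eliminate? arXiv:1510.06054, 2015.

\bibitem{HC} J.~Hoffmann and C.~Caramanis. The cost of uncertainty in curing epidemics. arXiv:1711.00167, 2017.

\bibitem{HIV} J.~Hooyberghs, F.~Igl\'oi, and C.~Vanderzande. Strong disorder fixed point in absorbing-state phase transitions. \emph{Physical Review Letters}, 90, 2003.

\bibitem{KVV} R.~Kannan, S.~Vempala, and A.~Vetta. On clusterings: good, bad and spectral. \emph{Journal of the ACM}, 51(3), 2004.

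\bibitem{KKK} D.~Kempe, J.~Kleinberg, and A.~Kumar. Connectivity and inference problems for temporal networks. In \emph{STOC}, 2000.

\bibitem{Klein} A.~Klein. Extinction of contact and percolation processes in a random environment. \emph{Annals of Probability}, 22(3), 1994.

\bibitem{LaPaugh} A.~S. LaPaugh. Recontamination does not help to search a graph. \emph{Journal of the ACM}, 40(2), 1993.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{Liggett} T.~M. Liggett. \emph{Stochastic Interacting Systems: Contact, Voter and Exclusion Processes}. Springer, 1999.

\bibitem{MS} L.~M\'enard and A.~Singh. Percolation by cumulative merging and phase transition for the contact process on random graphs. \emph{Annales scientifiques de l'\'Ecole normale sup\'erieure}, 49, 2016.

\bibitem{SKV} K.~Scaman, A.~Kalogeratos, and N.~Vayatis. What makes a good plan? An efficient planning approach to control diffusion processes in networks. arXiv:1407.4760, 2014.

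\bibitem{Yi} Y.~Yi, L.~Shan, S.~Wang, P.~E. Par\'e, and K.~H. Johansson. Dynamic curing and network design in SIS epidemic processes. arXiv:2211.06028, 2022.

\end{thebibliography}

\appendix
\section{Complementary results}\label{sec:app}

We repeatedly use that the resistance of a walk is at most the product of the weights of the gates it visits, counted with multiplicity.

\subsection{Comparison with the CutWidth and the degree}

\begin{proposition}\label{prop:compare}
Let $W$ be the {\sc CutWidth} of $G$.
\begin{enumerate}
\item[(a)] For every integer $h\ge1$, every induced subgraph with $m$ nodes has a $k$-firewall with $k=24(W+1)\Delta^hm^{1/h}$.
\item[(b)] $W=\OO(\Delta\Phi\log n)$.
\item[(c)] Every node has degree at most $6\Phi^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) This is the buffer of \cite{HC}. We may assume $m>k$. Split the subgraph into halves joined by at most $W$ edges. Give weight $m^{1/h}$ to the nodes within distance $h-1$ of an end of these edges. There are at most $2W\Delta^h\le m/12$ such nodes. Let $A$ and $B$ be the remaining nodes of the two halves. A walk from $A$ to $B$ contains $h$ consecutive weighted nodes, so its resistance is at least $m$.

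(b) Take a $\Phi$-firewall of an induced subgraph with $m>\Phi$ nodes. Every walk from $A$ to $B$ has resistance above $1$, so it visits a gate. Deleting the at most $\Phi$ gates thus leaves components of size at most $2m/3$. List the gates first and then the components, each ordered recursively. Each of the $\OO(\log n)$ levels adds at most $\Delta\Phi$ edges to a cut.

(c) Take a node $z$ and its neighbors, $m$ nodes in all, and a $\Phi$-firewall of the subgraph they induce. If $m>3\Phi+3$, then $A$ and $B$ contain nodes $a,b\ne z$ that are not gates. The walk $a,z,b$ has resistance at most $\Phi$, so $m\le\Phi^2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}

(a) Let $T$ be a deadline between $n$ and $n^{\log n}$. Then $\log^5(nT)=(\log n)^{\OO(1)}$. Let $y$ and $z$ be $\log\Phi$ and the logarithm of the least budget for that deadline, in either order. The two theorems give $y\le(1+\epsilon)z+b/\epsilon$ for all $\epsilon\in(0,1]$, where $b$ is a constant multiple of $\log\beta$. Take $\epsilon=\sqrt{b/z}$ if $z>b$, and $\epsilon=1$ otherwise. In both cases $y\le(\sqrt z+\sqrt b)^2$. It remains to note that $\log\beta=\log\Delta+(\log\log n)^2$.

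(b) The first claim follows from (a). For the second, apply Theorem \ref{th:lower} with $\epsilon=\sqrt{\log\beta/\log\Phi}$. It gives $\log^5(nT)\ge\Phi^{\gamma-o(1)}$, and $\log n=\Phi^{o(1)}$.

(c) Take $\epsilon=1$ in both theorems, and use $\Delta=6\Phi^2$, as Proposition \ref{prop:compare}(c) allows. \qed

\subsection{Proof of Proposition \ref{prop:comb}}

Take a path, called the \emph{spine}, and join each of its nodes to the root of a separate complete binary tree with $s$ nodes. A spine node together with its tree is a \emph{tooth}. Choose the sizes so that the graph has $n$ nodes and $\log s=\Theta(\log^{2a}n)$. The degrees are at most $3$. Listing the teeth in order, each depth first, shows that $W=\OO(\log s)$. By Corollary \ref{cor:main}(b), the first claim follows once we show that $\log\Phi=\Theta(\sqrt{\log s})$.

\smallskip\emph{Lower bound on $\Phi$.} Take a $k$-firewall of one binary tree. We may assume $s>72k$. Let $d=\lceil\log_2(6k)\rceil$. Fewer than $s/6$ nodes have depth below $d$. The subtrees rooted at depth $d$ that contain a gate hold at most $s/6$ nodes. So $A$ and $B$ each contain a node of such a subtree with no gate. The path between these two nodes visits at most $2d$ gates. Hence $s/k\le k^{2d}$, and $\log k=\Omega(\sqrt{\log s})$.

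\smallskip\emph{Upper bound on $\Phi$.} Let $H$ be an induced subgraph with $m$ nodes, and let $h=\lceil\sqrt{\log s}\rceil$. If $m\le12L(s+1)$, Proposition \ref{prop:compare}(a) gives a $k$-firewall with $\log k=\OO(\sqrt{\log s})$.

Otherwise, choose $L$ consecutive teeth that include the tooth of a median node of $H$, in the order of the spine. Let $A$ and $B$ be the nodes of $H$ on the two sides of these teeth. Each has at least $m/3$ nodes. In the chosen teeth, give weight $3$ to the spine nodes, weight $s^{1/h}$ to the tree nodes of depth below $h$, and weight $1/s$ to the other tree nodes. The total weight is at most $L(4+2^hs^{1/h})=\exp(\OO(\sqrt{\log s}))$.

A walk from $A$ to $B$ has a part that stays in the chosen teeth and runs from their first spine node to their last. Make each visit to the spine a singleton block. If an excursion into a tree stays at depth below $h$, split it into singletons. Otherwise, make its first $h$ nodes singletons and the rest one lock. Either way, the excursion contributes a factor of at least $1$. The resistance is therefore at least $3^L\ge n$.

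\smallskip\emph{Gates alone are more expensive.} Let $a=1/4$, and take a $k$-firewall of the whole graph with weights in $\{0\}\cup[1,\infty)$. If $k\ge s$ we are done, so assume $k<s$. The teeth that contain a gate hold fewer than $n/3$ nodes, so $A$ and $B$ each meet a tooth with no gate. Every tree has a node of weight $0$ at depth at most $d=\lfloor\log_2(k+1)\rfloor$.

Walk from $A$ to $B$ between these two teeth. At each spine node on the way, make a detour to such a node of weight $0$ and back. This walk never visits more than $2d+2$ gates in a row, and a block that contains any other node has minimum $0$. Hence $n/k\le k^{2d+2}$, and $\log k=\Omega(\sqrt{\log n})$. \qed

\end{document}
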